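\documentclass[aps,pre,onecolumn,longbibliography]{revtex4-1}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\Hs}{\mathcal{H}}

\begin{document}

\title{An $H$-theorem for critically balanced neuronal networks with fast inhibition in the thermodynamic limit}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
In a critically balanced network, strong mean excitation and inhibition cancel whenever the two populations fire at the same rate. Mean-field theory and simulations show that such networks turn microscopic chaos into irregular macroscopic rhythms. These studies give all neurons the same time constant. Here we ask whether the network can sustain any motion at all when its inhibitory neurons are faster. We study the $\tanh$ rate model of Hayakawa and Fukai, with independent random weights of bounded fourth moment and with or without tuning of the row sums. Initial states are independent Gaussian variables, and the thermodynamic limit is taken before the long-time limit. We prove that any fixed speed advantage of inhibition makes the macroscopic dynamics deterministic and insensitive to bounded inputs to a vanishing fraction of the neurons. If the initial mean activity is non-zero, the limiting dynamics obey an $H$-theorem, although the connectivity is fully asymmetric. As a consequence, the network comes to rest for every strength of the disorder, in a state at or on the stable side of the edge of chaos. For tuned row sums, disorder slightly above the classical threshold for chaos, and small initial data, it stops exactly at the edge. The $H$-theorem derives from a convexity property of quantiles known from the geometry of floating bodies.
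\end{abstract}

\maketitle

\section{Introduction}

Cortical circuits remain active without external drive, and their activity fluctuates both in single neurons and in population signals. Randomly connected rate networks offer a simple account of the microscopic fluctuations: when the synaptic disorder exceeds a threshold, their mean-field theory (MFT) predicts chaos \cite{SCS}. This behavior is attributed to the asymmetry of the couplings, which deprives the network of an energy function. It persists when strong excitation is balanced by strong inhibition \cite{vVS,KS,HH}, although inhibitory feedback then usually holds the population rates fixed.

Hayakawa and Fukai \cite{HF} found a way for the fluctuations to reach the macroscopic scale. They placed the mean weights at the critical point between dominant excitation and dominant inhibition, where the balance equations require only that the two populations have equal rates. The common rate is then driven by amplified microscopic fluctuations. In a network with $N$ neurons per population, it stays random as $N\to\infty$, and it can be entrained by stimulating only $\sqrt N$ neurons. Related collective dynamics are described in Refs.~\cite{GPTW,LS,Sherf}.

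In these studies all neurons share one time constant, whereas fast-spiking interneurons are quicker than pyramidal cells \cite{McCormick}. Hayakawa and Fukai noted this restriction. They suggested that, with unequal time constants, feedback would still equalize the two rates and similar multiscale dynamics would result. There is, however, a reason to question the second step. Faster neurons follow a fluctuating input more closely, and the larger variance lowers their mean gain. Microscopic motion therefore detunes the critical balance. This raises a more basic question than the survival of the rhythms: \emph{can a critically balanced network with fast inhibition keep moving at all?}

In this study, we show that in the thermodynamic limit it cannot, for Gaussian initial conditions with non-zero mean. We first prove that the feedback does equalize the rates, and that the resulting MFT is deterministic. We then find a quantity that increases whenever the two populations fluctuate differently. This $H$-theorem forces the activities of individual neurons to converge, however strong the disorder and however small the fixed difference between the time constants. The final state satisfies the non-strict form of the usual condition for the absence of chaos. For finely tuned weights, weakly supercritical disorder, and small initial data, we prove that it is exactly marginal. Finally, we show that with slower inhibition the mean activity has no bounded thermodynamic limit. Detailed proofs are collected in the appendices.

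\section{Model}

We consider an excitatory and an inhibitory population, $k=E,I$, of $N$ neurons each. With $\phi=\tanh$ and time constants $\tau_k>0$, the dynamics are
\begin{eqnarray}
\tau_k\dot h_i^{(k)}&=&-h_i^{(k)}+\sum_{\ell,j}J_{k\ell}^{ij}\,\phi(h_j^{(\ell)})+I_i^{(k)}(t),\\
J_{k\ell}^{ij}&=&\frac{\sigma_0\mathcal J_{k\ell}^{ij}+g_{k\ell}}{\sqrt N},\qquad
g_{EE}=g_{IE}=-g_{EI}=-g_{II}=g_0 . \label{critical}
\end{eqnarray}
The parameters $\sigma_0,g_0>0$ and $\tau_k$ do not depend on $N$. The case $\tau_E=\tau_I=1$ is the model of Ref.~\cite{HF}. We make the following assumptions throughout.
\begin{itemize}
\item The $\mathcal J_{k\ell}^{ij}$ are independent, with zero mean, unit variance, and uniformly bounded fourth moments. This includes the two-valued weights used in Ref.~\cite{HF} to respect Dale's law. We call this the \emph{untuned} model. In the \emph{finely tuned} model, $\mathcal J_{k\ell}^{ij}$ is replaced by $\mathcal J_{k\ell}^{ij}-N^{-1}\sum_{j'}\mathcal J_{k\ell}^{ij'}$.
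\item The initial values $h_i^{(k)}(0)$ are independent of one another and of the weights. They are Gaussian with mean $m_0$ and standard deviation $s_0>0$.
\item The inputs $I_i^{(k)}(t)$ are continuous and uniformly bounded, and they vanish for all but $o(N)$ neurons.
\end{itemize}

Let $W$ be the $2N\times2N$ matrix $\mathcal J/\sqrt N$ before tuning. Let $P$ be the identity in the untuned model, and subtraction of the average within each population in the finely tuned model. We write $h_i^{(k)}=m_k^N+x_i^{(k)}$, where
\begin{eqnarray}
\tau_k\dot m_k^N&=&-m_k^N+K(r_E^N-r_I^N),\qquad m_k^N(0)=m_0, \label{macroN}\\
\tau_k\dot x_i^{(k)}&=&-x_i^{(k)}+\sigma_0[WP\phi(h)]_i^{(k)}+I_i^{(k)}. \label{microN}
\end{eqnarray}
Here $K=g_0\sqrt N$, and $r_k^N=N^{-1}\sum_i\phi(h_i^{(k)})$ is the population rate. We call $m_k^N$ the mean activity.

We put $\sigma=\sqrt2\sigma_0$, so that the classical threshold for chaos is $\sigma=1$. For $\sigma>1$, we define $m_c>0$ by $\sigma\phi'(m_c)=1$. Except in Sec.~\ref{sec:slow} and Appendix~\ref{app:slow}, we assume
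\[
\Delta=\tau_E-\tau_I>0 .
\]
The letters $c$ and $L$ denote positive constants whose values may change from line to line.

\section{Mean-field theory}

\subsection{Microscopic fluctuations}

In the limit, a typical neuron of population $k$ is described by $h_k(t)=m_k(t)+x_k(t)$, where $x_k$ is a centered Gaussian process. The random inputs to the two populations have the same law. It is useful to drive $x_E$ and $x_I$ with the \emph{same} realization $\xi$ of this input, which does not affect the law of either process.

We do this in a Hilbert space $\Hs$ of centered, jointly Gaussian variables, with inner product $\Ex[xx']$. Let $\Gamma(\Hs)$ be the space of square-integrable functions of these variables. Appendix~\ref{app:global} constructs $\Hs$ so that
\begin{equation}
\Hs=\mathbb Re_0\oplus S_E\Gamma(\Hs)\oplus S_I\Gamma(\Hs), \label{space}
\end{equation}
where $e_0$ is a unit vector and $S_E,S_I$ are linear isometries. The isometries play the role of the random weights. The microscopic equations are
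\begin{equation}
\tau_k\dot x_k=-x_k+\xi,\qquad
\xi=\sigma_0\sum_\ell S_\ell P\phi(m_\ell+x_\ell),\qquad x_k(0)=s_0e_0, \label{micro}
\end{equation}
where $P$ now subtracts the expectation in the finely tuned model. The covariances $D_k(t,t')=\Ex[x_k(t)x_k(t')]$ and $C(t,t')=\Ex[\xi(t)\xi(t')]$ then obey the familiar self-consistency relations
\begin{eqnarray}
D_k(t,t')&=&s_0^2e^{-(t+t')/\tau_k}
+\frac1{\tau_k^2}\int_0^t\!\!\int_0^{t'}e^{-(t-t_1+t'-t_2)/\tau_k}C(t_1,t_2)\,dt_2\,dt_1, \label{Deq}\\
C(t,t')&=&\sigma_0^2\sum_\ell\Ex\big[P\phi(h_\ell(t))\,P\phi(h_\ell(t'))\big]. \label{Ceq}
\end{eqnarray}
We write $s_k=\|x_k\|$. Since $\|\xi\|\le\sigma$, we have $s_k\le\bar s$ for any fixed $\bar s\ge\max(s_0,\sigma)$.

\subsection{Balance equations}

Let $Z$ be a unit Gaussian variable and put $\Phi(m,s)=\Ex\phi(m+sZ)$. The feedback in Eq.~(\ref{macroN}) can stay finite as $K\to\infty$ only if the two rates agree. This suggests the macroscopic equations
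\begin{equation}
\tau_k\dot m_k=-m_k+u,\qquad \Phi(m_E,s_E)=\Phi(m_I,s_I),\qquad m_k(0)=m_0, \label{macro}
\end{equation}
with an unknown common input $u(t)$. For equal time constants, the constraint holds for every $u$, which leaves $u$ to be set by finite-size fluctuations. For unequal time constants, the constraint determines $u$.

To see this, write the common rate as $\tanh b$, and define $M(b,s)$ by
\[
\Phi(M(b,s),s)=\tanh b .
\]
Thus $M$ is the mean activity needed to produce a given rate when the spread is $s$. It is smooth, odd in $b$, and even in $s$, and $M(b,0)=b$. Denoting partial derivatives by subscripts, we have $M_b>0$. Elimination of $u$ turns Eq.~(\ref{macro}) into
\begin{equation}
m_k=M(b,s_k),\qquad \Delta\,\mu=\tau_EM(b,s_E)-\tau_IM(b,s_I),\qquad \Delta\,\dot\mu=m_I-m_E, \label{mu}
\end{equation}
with $\mu(0)=m_0$. The following properties are proved in Appendix~\ref{app:M}.

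\begin{lemma}\label{lemM}
(a) $M_{ss}(b,s)>0$ for all $b>0$ and all $s$.

(b) If $\tau_Es_E\ge\tau_Is_I\ge0$, then $\tau_EM_b(b,s_E)>\tau_IM_b(b,s_I)$ for all $b$.

(c) As $b\to\infty$, the function $M(b,s)-b-s^2$ and its first and second derivatives tend to zero, uniformly for bounded $s$.
\end{lemma}

Part (b) will make the balance stable, and part (a) will give the $H$-theorem. By compactness and part (c), for $|s|\le\bar s$ we have
\begin{equation}
c\le M_b\le L,\qquad |M_s|\le L,\qquad 0\le M_{ss}\le Lb\ \ (b\ge0),\qquad M_{ss}\ge c(b_0)>0\ \ (b\ge b_0>0). \label{Mbounds}
\end{equation}
Part (a) also gives $M(b,s)\ge b$ for $b\ge0$.

\subsection{Validity of the mean-field equations}

\begin{theorem}\label{thmLimit}
Let $\tau_I<\tau_E$. For both models, Eqs.~(\ref{micro}) and (\ref{macro}) have a unique continuously differentiable solution $(m_k,x_k)$ on $[0,\infty)$. For every finite $T$ and every bounded Lipschitz function $\Psi$ on $\mathbb R^p$,
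\[
m_k^N(t)\to m_k(t),\qquad
\frac1N\sum_i\Psi\big(h_i^{(k)}(t_1),\dots,h_i^{(k)}(t_p)\big)\to\Ex\Psi\big(h_k(t_1),\dots,h_k(t_p)\big)
\]
in probability as $N\to\infty$, uniformly for $t,t_1,\dots,t_p\in[0,T]$.
\end{theorem}

The proof is given in Appendices~\ref{app:global} and \ref{app:limit}. The theorem confirms that feedback equalizes the two rates. The limit, however, does not depend on the configuration of the weights, on $g_0$, or on the sparse inputs. Thus, on finite time intervals, both the macroscopic randomness and the entrainment by $\sqrt N$ neurons disappear.

\section{Results}

\subsection{The $H$-theorem}

Since $\phi$ is odd, the case $m_0<0$ mirrors the case $m_0>0$, and we give all proofs for the latter. Put $\zeta=(\tau_Ex_E-\tau_Ix_I)/\Delta$. Equations~(\ref{micro}) and (\ref{mu}) give $\dot\zeta=(x_I-x_E)/\Delta$ and
\begin{equation}
(m_E,x_E)=(\mu,\zeta)+\tau_I(\dot\mu,\dot\zeta),\qquad
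(m_I,x_I)=(\mu,\zeta)+\tau_E(\dot\mu,\dot\zeta). \label{line}
\end{equation}
The variable $\mu+\zeta$ describes a fictitious neuron whose input passes through both membrane filters in succession. In particular, $\|\zeta\|\le\bar s$. We define $H(t)$ through the mean rate of this neuron:
\begin{equation}
\tanh H=\Ex\phi(\mu+\zeta),\qquad\mbox{that is,}\qquad M(H,\|\zeta\|)=\mu. \label{defH}
\end{equation}

\begin{theorem}\label{thmH}
Let $\tau_I<\tau_E$ and $m_0>0$. The mean-field solution of either model satisfies, at all times,
\begin{equation}
c\,\|x_I-x_E\|^2\le\dot H\le Lb\,\|x_I-x_E\|^2,\qquad 0\le b-H\le Lb\,\|x_I-x_E\|^2 . \label{Hineq}
\end{equation}
Here $L$ depends only on $\tau_E,\tau_I,\bar s$, and $c>0$ depends also on $H(0)$.
\end{theorem}

\emph{Proof.} Appendix~\ref{app:global} shows that $\mu$ and $b$ remain positive, and so does $H$. At a fixed time, for $\beta>0$ and $0\le\theta\le\tau_E$, put
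\[
f_\beta(\theta)=M\big(\beta,\|\zeta+\theta\dot\zeta\|\big)-\mu-\theta\dot\mu .
\]
The Hessian of $x\mapsto M(\beta,\|x\|)$ has radial eigenvalue $M_{ss}$ and tangential eigenvalue $M_s/s$, and the latter is an average of $M_{ss}$. Hence $f_\beta''$ lies between $\|\dot\zeta\|^2\min M_{ss}$ and $\|\dot\zeta\|^2\max M_{ss}$, the extrema being taken over $|s|\le\bar s$. In particular, $f_\beta$ is convex.

By Eq.~(\ref{line}), the balance condition says that $f_b(\tau_I)=f_b(\tau_E)=0$. The remainder formula for linear interpolation gives $f_b(0)=\frac12\tau_I\tau_Ef_b''(\theta)$ for some $\theta$, so
\[
0\le f_b(0)\le Lb\|\dot\zeta\|^2 .
\]
Since $f_b(0)=M(b,\|\zeta\|)-M(H,\|\zeta\|)$, the bounds on $b-H$ follow.

Next, differentiate Eq.~(\ref{defH}) in time, and use $f_H(0)=0$ and Taylor's formula. For some $\theta$,
\[
M_b(H,\|\zeta\|)\,\dot H=-f_H'(0)
=\frac{M(b,s_I)-M(H,s_I)}{\tau_E}+\frac{\tau_E}2f_H''(\theta).
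\]
Both terms on the right are non-negative, so $H\ge H(0)>0$. The bounds on $\dot H$ now follow from Eq.~(\ref{Mbounds}). \hfill$\square$

Geometrically, the Gaussian states whose rate exceeds a given positive value form a convex set. Equation~(\ref{line}) places the two populations on the tangent line to the path of the fictitious neuron, both ahead of it. Balance places them on the boundary of one such set. The fictitious neuron is therefore moving toward higher rates. The argument uses no symmetry of the weights.

\subsection{Spontaneous freezing}

A static state with mean $m$ and spread $s$ must satisfy
\begin{equation}
s^2=\sigma^2\,\Ex\big[(P\phi(m+sZ))^2\big]. \label{static}
\end{equation}
Equation~(\ref{macro}) puts no further restriction on $m$. In MFT, such a state loses stability to chaos when
\[
\chi(m,s)=\sigma^2\,\Ex\big[\phi'(m+sZ)^2\big]
\]
exceeds one \cite{KS,HF}. We call $\chi=1$ the edge of chaos.

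\begin{theorem}\label{thmFreeze}
Let $\tau_I<\tau_E$ and $m_0\ne0$, and let $\sigma>0$ be arbitrary. For the mean-field solution of either model, there are a finite $m_\infty$, of the same sign as $m_0$, and $x_\infty\in\Hs$ such that
\[
m_k(t)\to m_\infty,\qquad \|x_k(t)-x_\infty\|\to0\qquad(k=E,I;\ t\to\infty).
\]
With $s_\infty=\|x_\infty\|$, the pair $(m_\infty,s_\infty)$ solves Eq.~(\ref{static}) and satisfies
\[
\chi(m_\infty,s_\infty)\le1 .
\]
In the untuned model $s_\infty>0$, and in the finely tuned model $s_\infty=0$. If $\sigma>1$, then $|m_\infty|$ is at least a positive constant that depends only on $\sigma$. In the finely tuned model, $|m_\infty|\ge m_c$.
\end{theorem}

The proof is given in Appendix~\ref{app:freeze}. Above the classical threshold for chaos, an arbitrarily small initial bias thus grows to a finite size, and the fluctuations die out. The untuned network freezes into a heterogeneous pattern, while the finely tuned network synchronizes.

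Theorems~\ref{thmLimit} and \ref{thmFreeze} together give a statement about large finite networks with $m_0\neq0$. For every $\epsilon>0$ there is a time $T$ such that, for each fixed $T'>T$,
\[
\lim_{N\to\infty}\Pr\Big(\sup_{T\le t\le T'}\frac1{2N}\sum_{k,i}\big[\phi(h_i^{(k)}(t))-\phi(h_i^{(k)}(T))\big]^2<\epsilon\Big)=1 .
\]

\subsection{Self-tuning to the edge of chaos in the finely tuned model}

The growth of $H$ is powered by the fluctuations that it suppresses. It may therefore stop exactly where those fluctuations cease to sustain themselves. We prove that this happens for an open set of parameters and initial data.

\begin{theorem}\label{thmEdge}
Consider the mean-field solution of the finely tuned model with $\tau_I<\tau_E$. There are $\sigma_*>1$ and $\kappa>0$, depending only on $\tau_E$ and $\tau_I$, with the following property. If
\[
1<\sigma<\sigma_*,\qquad 0<|m_0|<m_c(1-\kappa s_0^2),
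\]
then $|m_\infty|=m_c$, so that $\chi(m_\infty,s_\infty)=1$. Moreover,
\[
\int_0^\infty\big(s_E^2+s_I^2\big)\,dt=\infty .
\]
\end{theorem}

The proof, in Appendix~\ref{app:edge}, combines the upper bound on $\dot H$ with an energy balance for the fluctuations. The divergent integral expresses critical slowing down: the variance tends to zero, but not at an integrable rate.

\subsection{Networks with slow inhibition}\label{sec:slow}

When the order of the time constants is reversed, the balance is unstable at a rate of order $\sqrt N$.

\begin{proposition}\label{propSlow}
Let $\tau_I>\tau_E$. For either model and every fixed $\bar m$, the probability that $\max_k|m_k^N(t)|\ge\bar m$ at some time $t\le N^{-1/4}$ tends to one.
\end{proposition}

The proof is given in Appendix~\ref{app:slow}. For fixed time constants and the initial conditions considered here, a bounded and random limit of the mean activity is therefore possible only when $\tau_E=\tau_I$.

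\section{Discussion}

For Gaussian initial data with non-zero mean, we have shown that fast inhibition turns the thermodynamic limit of a critically balanced network into a relaxational system. The mechanism can be phrased in the terms of Ref.~\cite{HF}. Temporal fluctuations weaken the gain of the faster population and move the network to the ferromagnetic side of the critical point. The mean activity then grows and suppresses the fluctuations. Once the neurons are at rest, their time constants no longer matter, and critical balance is restored.

\subsection{Closely related results}

The closest mechanism known to us is the negative-derivative feedback of Lim and Goldman \cite{LG}. They showed that balanced excitation and inhibition with different kinetics oppose changes of the population rate and support graded persistent activity. The continuum of static states found here is of that kind. Shaham and Burak \cite{SB} obtained an approximate line attractor from degenerate balance equations, in a network that remains chaotic. The new element in our results is the action of the microscopic motion on the position along the line. It has a definite sign, and it continues until the motion stops.

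Garc\'ia del Molino \emph{et al.} \cite{GPTW} and Landau and Sompolinsky \cite{LS} studied finely tuned networks with a single time constant. Using approximate reductions and simulations, they found that strong mean weights hold the mean activity near a marginal value. Theorem~\ref{thmEdge} concerns a different mechanism, which operates for every $g_0>0$. Self-tuning to marginal stability can also be produced by an additional gain variable \cite{McClain}, and networks with zero row sums can be synchronized by a common external input \cite{CN}. Neither is needed here. Stochastic mean-field descriptions have recently been extended to connectivity motifs \cite{Sherf}, again with one time constant. We know of no earlier $H$-theorem for this class of networks.

\subsection{Origin of the mathematical tools}

The function $M(b,s)$ is a quantile of the sum of a logistic variable and a Gaussian variable. Its convexity in $s$ is a case of the convexity of floating bodies, proved by Meyer and Reisner \cite{MR} for symmetric convex bodies and extended to measures by Bobkov \cite{Bobkov}. Appendix~\ref{app:M} adapts that argument to obtain the strict inequality that we need. The projection argument for $\chi\le1$ follows ideas of Bolthausen \cite{Bolthausen} and of Aldous and Bandyopadhyay \cite{AB}. The first step of Appendix~\ref{app:limit} is a cavity proof of a type of limit theorem that is well known for networks without strong feedback \cite{BAG,CT}.

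\subsection{Limitations and open problems}

Our long-time statements take $N\to\infty$ first. A formal reduction of Eq.~(\ref{macroN}) for synchronized states gives a leak $\dot m\approx-m/[\Delta K\phi'(m)]$, which acts on times of order $\sqrt N$. We expect it to bring finite networks back toward the edge of chaos, where weak fluctuations may survive, but we have not proved this.

For $m_0=0$, symmetry keeps the limiting mean activity at zero, and Theorem~\ref{thmFreeze} does not apply. We have not determined whether the final state is exactly marginal outside the range of Theorem~\ref{thmEdge}. Nor have we treated the crossover to the stochastic theory of Ref.~\cite{HF} when $\Delta$ vanishes with $N$. Finally, the $H$-theorem uses the critical condition (\ref{critical}) and the fact that $\phi'$ is even and log-concave. Whether spiking networks have an analogue remains open.

\appendix

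\section{Level curves of the population rate}\label{app:M}

We prove Lemma~\ref{lemM}. Put $a(m,s)=\Ex\phi'(m+sZ)$. Differentiating $\Phi(M,s)=\tanh b$ gives
\begin{equation}
aM_b=\phi'(b),\qquad \Ex[(Z+M_s)\phi']=0,\qquad aM_{ss}+\Ex[(Z+M_s)^2\phi'']=0, \label{diffM}
\end{equation}
where the derivatives of $\phi$ inside expectations are evaluated at $M+sZ$.

\emph{Part (a).} Fix $s$ and define
\[
A(m)=\min_{z_0}\Ex\big[(Z-z_0)^2\phi'(m+sZ)\big].
\]
At $m=M$, the minimizer is $z_0=-M_s$. Hence Eq.~(\ref{diffM}) gives $aM_{ss}=-A'(M)$.

We claim that $A$ is log-concave. Let $A^\pm(m,z_0)=\Ex[(Z-z_0)_\pm^2\phi'(m+sZ)]$, where $(\cdot)_\pm$ denote the positive and negative parts. The functions
\[
(z-z_0)_\pm^2\,\phi'(m+sz)\,e^{-z^2/2}
\]
are log-concave in $(m,z_0,z)$. By Pr\'ekopa's theorem that marginals of log-concave functions are log-concave \cite{Prekopa}, so are $A^\pm$.

Let $m=(m_1+m_2)/2$, and let $z_0$ be the minimizer at $m$. Put $A_1^\pm=A^\pm(m_1,z_0+\delta)$ and $A_2^\pm=A^\pm(m_2,z_0-\delta)$. As $\delta$ runs over $\mathbb R$, the ratio $A_1^+/A_1^-$ goes from $\infty$ to $0$, and $A_2^+/A_2^-$ goes from $0$ to $\infty$. Choose $\delta$ so that the ratios agree. Then
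\[
A(m)\ge\sqrt{A_1^+A_2^+}+\sqrt{A_1^-A_2^-}
=\sqrt{(A_1^++A_1^-)(A_2^++A_2^-)}\ge\sqrt{A(m_1)A(m_2)},
\]
which proves the claim.

The function $A$ is also even, positive, and real analytic, and it tends to zero at infinity. If $A'(m)\ge0$ at some $m>0$, the even concave function $\log A$ would be constant on $[-m,m]$, and hence everywhere. Thus $A'(m)<0$ for $m>0$. Since $M>0$ when $b>0$, part (a) follows.

\emph{Part (b).} Fix $b$ and put $\alpha(s)=a(M(b,s),s)$. By Eq.~(\ref{diffM}), we must show that $\alpha(s_E)/\tau_E<\alpha(s_I)/\tau_I$.

The probability density proportional to $\phi'(M+sz)e^{-z^2/2}$ has mean $-M_s$. Let $v>0$ be its variance. The Brascamp--Lieb inequality \cite{BL} implies that a log-concave reweighting of a unit Gaussian has variance at most one, so $v\le1$. For $s>0$, Gaussian integration by parts gives
\[
\alpha'(s)=\Ex[(Z+M_s)\phi'']=\frac1s\Ex\big[(Z(Z+M_s)-1)\phi'\big]=\frac{\alpha}{s}(v-1).
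\]
Thus $\alpha$ is non-increasing and $s\alpha(s)$ is strictly increasing. If $s_I\le s_E$, then $\alpha(s_E)\le\alpha(s_I)$, and the claim follows from $\tau_E>\tau_I$. If $s_I>s_E$, then $s_E>0$ and
\[
\alpha(s_E)<\frac{s_I}{s_E}\alpha(s_I)\le\frac{\tau_E}{\tau_I}\alpha(s_I).
\]

\emph{Part (c).} With $y=e^{-2m}$, we have $1-\Phi(m,s)=2yG(y,s)$, where $G(y,s)=\Ex[(y+e^{2sZ})^{-1}]$. This function is smooth up to $y=0$, and $G(0,s)=e^{2s^2}$. Therefore
\[
\operatorname{artanh}\Phi(m,s)=m+\tfrac12\log\frac{1-yG}{G}=m-s^2+R(e^{-2m},s),
\]
where $R$ is smooth and $R(0,s)=0$. Inverting this relation in $m$ proves (c).

\section{Global solution of the mean-field equations}\label{app:global}

\emph{The space.} For a real Hilbert space $\mathcal K$, let $\Gamma(\mathcal K)$ be the $L^2$ space of the centered Gaussian process indexed by $\mathcal K$ whose covariance is the inner product. Define
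\[
\Hs_0=\mathbb Re_0,\qquad \Hs_{j+1}=\mathbb Re_0\oplus\Gamma(\Hs_j)\oplus\Gamma(\Hs_j).
\]
An inclusion of Hilbert spaces induces an inclusion of their $\Gamma$ spaces, so $\Hs_j\subset\Hs_{j+1}$ by induction. Let $\Hs$ be the completion of the union. By martingale convergence, $\bigcup_j\Gamma(\Hs_j)$ is dense in $\Gamma(\Hs)$. This gives Eq.~(\ref{space}), with $S_E,S_I$ the inclusions of the last two summands. We identify each vector of $\Hs$ with the Gaussian variable that it indexes.

\emph{Local solution.} The initial state lies in the open set $\mathcal O=\{\tau_Es_E>\tau_Is_I\}$. By Lemma~\ref{lemM}(b,c) and compactness,
\[
\tau_EM_b(b,s_E)-\tau_IM_b(b,s_I)\ge c
\]
for all $b$ and all points of $\mathcal O$ with $s_k\le\bar s$. Hence the middle equation in Eq.~(\ref{mu}) defines $b$ as a smooth function of $(\mu,s_E,s_I)$. It has the sign of $\mu$, and its first derivatives are bounded for $s_k\le\bar s$.

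Equations~(\ref{micro}) and (\ref{mu}) thus form a locally Lipschitz differential equation for $(\mu,x_E,x_I)$, which has a unique maximal solution in $\mathcal O$. The set $\mu=0$ is invariant, so $\mu$ and $b$ keep their initial sign. Equation~(\ref{macro}) is recovered with $u=\tau_E\dot m_E+m_E=\tau_I\dot m_I+m_I$.

\emph{Positivity.} For jointly Gaussian $h,h'$ with covariance $D$, Gaussian interpolation gives
\begin{equation}
\operatorname{Cov}(\phi(h),\phi(h'))=D\int_0^1\Ex_\theta[\phi'(h)\phi'(h')]\,d\theta, \label{price}
\end{equation}
where under $\Ex_\theta$ the marginals are unchanged and the covariance is $\theta D$.

Suppose that $D_E,D_I\ge0$ on $[0,T]^2$. Then $C\ge0$ there, by Eqs.~(\ref{Ceq}) and (\ref{price}). In the untuned model this also uses $\tanh b(t)\tanh b(t')\ge0$. Equation~(\ref{Deq}) then gives $D_k\ge s_0^2e^{-(t+t')/\tau_k}>0$ on $[0,T]^2$. By continuity in $T$,
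\begin{equation}
D_k>0,\qquad C\ge0 \label{positive}
\end{equation}
on the whole interval of existence. Multiplying Eq.~(\ref{Deq}) at $t'=t$ by $\tau_k^2$ and using $C\ge0$, we obtain
\[
\tau_E^2s_E^2-\tau_I^2s_I^2\ge s_0^2\big(\tau_E^2e^{-2t/\tau_E}-\tau_I^2e^{-2t/\tau_I}\big)>0 .
\]
The solution therefore cannot reach the boundary of $\mathcal O$ in finite time.

\emph{Bounds on the velocities.} The derivatives $\dot x_k$ are bounded, and Eq.~(\ref{micro}) gives
\begin{equation}
x_I-x_E=\tau_E\dot x_E-\tau_I\dot x_I . \label{difference}
\end{equation}
Since $|M_s|\le L$, we have $|\dot\mu|\le L\|x_I-x_E\|$. Differentiating $m_k=M(b,s_k)$ then yields
\begin{equation}
|\dot m_k|\le L\big(\|\dot x_E\|+\|\dot x_I\|\big), \label{mdot}
\end{equation}
with $L$ independent of time. All velocities are bounded, so the solution is global.

\section{Convergence of the finite network}\label{app:limit}

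Fix $T$. We write $|\cdot|$ for the Euclidean norm and $o(1)$ for convergence to zero in probability. For independent centered entries with bounded fourth moments, Lata\l a's inequality \cite{Latala} gives $\sup_N\Ex\|W\|<\infty$. Constants below may depend on $T$, $\|W\|$, and $N^{-1/2}|x(0)|$, and are therefore bounded in probability.

\subsection{The network with prescribed mean activities}

Let $\hat x$ solve Eq.~(\ref{microN}) from $x(0)$, without external input and with $m_k^N$ replaced by the deterministic function $m_k$. Then
\begin{equation}
|\hat x|+|\dot{\hat x}|\le L\sqrt N\qquad\mbox{on }[0,T]. \label{apriori}
\end{equation}
Define the bounded covariance kernel
\[
C^N(t,t')=\frac{\sigma_0^2}{N}\,P\phi(m+\hat x)(t)\cdot P\phi(m+\hat x)(t'),
\]
and let $D_k^N$ be given by Eq.~(\ref{Deq}) with $C^N$ in place of $C$. Let $\Psi$ be a bounded Lipschitz function of a path at finitely many times. Let $G_N$ be its expectation under the centered Gaussian law with covariance $D_k^N$. We first show that
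\begin{equation}
\frac1N\sum_i\Psi(\hat x_i^{(k)})-G_N\to0 . \label{LLN}
\end{equation}

Choose two distinct neurons $i,j$ uniformly from population $k$. For a continuous path $f:[0,T]\to\mathbb R^2$, let $\hat x[f]$ be obtained by prescribing these two coordinates to equal $f$ and solving the equations for the others. This process involves neither rows $i,j$ of $W$ nor the initial values of neurons $i,j$. Gronwall's inequality gives
\[
\sup_t|\hat x[f]-\hat x[f']|\le L\|f-f'\|_\infty,
\]
where $L$ depends only on the norm of the remaining rows. Conditionally on those rows and on the other initial values, the quantity
\[
R[f](t)=\big[WP\{\phi(m+\hat x[f])-\phi(m+\hat x[0])\}\big]_i
\]
has mean zero and variance at most $L\|f\|_\infty^2/N$. It is also Lipschitz in $f$, with a constant bounded in probability. Using a finite net, we conclude that $\int_0^T|R[f]|\,dt\to0$ uniformly over any compact set of paths. The same holds for neuron $j$.

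The actual solution is $\hat x[f]$ with $f=(\hat x_i,\hat x_j)$. By Eq.~(\ref{apriori}) and the random choice of $i,j$, the quantity $|f(0)|^2+\int_0^T|\dot f|^2dt$ is bounded in probability. Hence this $f$ lies in a compact set with probability arbitrarily close to one.

It follows that, up to $o(1)$, neurons $i$ and $j$ filter the inputs $\sigma_0[WP\phi(m+\hat x[0])]_{i,j}$. The resulting paths are conditionally independent. Apart from its Gaussian initial term, each is a sum of independent variables $\mathcal J$ with coefficients $O(N^{-1/2})$. Their conditional covariance is $D_k^N+o(1)$, because $|\hat x-\hat x[0]|$ is bounded in probability. The Lindeberg central limit theorem now gives
\[
\Ex\big[(\Psi(\hat x_i)-G_N)(\Psi(\hat x_j)-G_N)\big]\to0,
\]
which proves Eq.~(\ref{LLN}) in mean square.

Apply Eq.~(\ref{LLN}) to $\phi$ and to products of its values at two times. This shows that $C^N$ equals the right side of Eq.~(\ref{Ceq}) evaluated with covariances $D_\ell^N$, up to a bounded error that is $o(1)$ for each $(t,t')$. By Gaussian interpolation, that right side is Lipschitz in the variances and covariances. Hence $d(t)=\max_k\sup_{[0,t]^2}|D_k^N-D_k|$ satisfies
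\[
d(t)\le L\int_0^td(t')\,dt'+o(1),
\]
and $d(T)\to0$. Thus the empirical averages for $\hat x$ converge to those for $x_k$. By Eq.~(\ref{apriori}), they are Lipschitz in the time arguments, so the convergence is uniform in those arguments. In the same way,
\begin{equation}
\frac1N\sum_i\phi\big(m'+\hat x_i^{(k)}(t)\big)\to\Phi(m',s_k(t)) \label{uniform}
\end{equation}
uniformly for $t\le T$ and bounded $m'$.

\subsection{Closing the feedback loop}

Put $e_k=m_k^N-m_k$ and $Y(t)=\int_0^t(|e_E|+|e_I|)\,dt'$. Gronwall's inequality in Eq.~(\ref{microN}) gives
\begin{equation}
N^{-1/2}|x(t)-\hat x(t)|\le LY(t)+o(1), \label{xclose}
\end{equation}
where the last term accounts for the sparse inputs. The strong feedback cancels in the combination $\tau_Ee_E-\tau_Ie_I$, whose derivative is $e_I-e_E$. Therefore
\begin{equation}
|\tau_Ee_E-\tau_Ie_I|\le Y. \label{slowerror}
\end{equation}

Let $a_k=a(m_k,s_k)$. By Lemma~\ref{lemM}(b) and Eq.~(\ref{diffM}),
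\[
\lambda(t)=\frac{\tau_E}{\tau_I}a_I-a_E\ge\lambda_0>0\qquad\mbox{on }[0,T].
\]
Work up to the first time at which $|e_E|+|e_I|$ reaches a small constant $\delta$. Equations~(\ref{macro}) and (\ref{uniform})--(\ref{slowerror}) give
\[
\big|r_E^N-r_I^N+\lambda e_E\big|\le L(Y+\epsilon_N)+e_E^2+e_I^2,
\]
where $\epsilon_N=o(1)$ does not depend on $t$. For small $\delta$, the quadratic terms are at most $\lambda_0|e_E|/2+LY$. Subtracting Eq.~(\ref{macro}) from Eq.~(\ref{macroN}), we find that whenever $e_E\neq0$,
\[
\tau_E\frac{d}{dt}|e_E|\le K\Big[-\frac{\lambda_0}2|e_E|+L(Y+\epsilon_N)\Big]+\sup_{[0,T]}|u| .
\]
Thus $|e_E|$ decreases whenever it exceeds a non-decreasing function of the form $L(Y+\epsilon_N+K^{-1})$. Since $e_E(0)=0$, it never exceeds that function. By Eq.~(\ref{slowerror}), $|e_I|$ obeys a bound of the same form.

Gronwall's inequality now gives $|e_E|+|e_I|=o(1)$ uniformly. In particular, the level $\delta$ is not reached, with probability tending to one. Together with Eq.~(\ref{xclose}), this completes the proof of Theorem~\ref{thmLimit}.

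\section{The long-time limit}\label{app:freeze}

We prove Theorem~\ref{thmFreeze} in six steps.

\emph{1. The function $H$ is bounded.} Put $v=\|\dot x_E\|+\|\dot x_I\|$. The variables $\dot x_\ell$ are Gaussian, so their $L^4$ norms are at most twice their $L^2$ norms. H\"older's inequality and Eq.~(\ref{mdot}) give
\begin{equation}
\|\dot\xi\|\le\sigma_0\sum_\ell\|\phi'(h_\ell)(\dot m_\ell+\dot x_\ell)\|_{L^2}
\le Lv\max_\ell\|\phi'(h_\ell)\|_{L^4}. \label{xidot}
\end{equation}
Suppose that $H\to\infty$. Then $m_k\ge b\ge H$ diverges while $s_k\le\bar s$, so eventually $\|\dot\xi\|\le v/4$. From $\tau_k\ddot x_k=-\dot x_k+\dot\xi$, the upper derivative of $\sum_k\tau_k\|\dot x_k\|$ is then at most $-v/2$. Hence $v$ decays exponentially. By Eq.~(\ref{mdot}), $m_k$ is bounded, which is a contradiction. Thus $H$ increases to a finite limit $b_\infty>0$.

\emph{2. The velocities vanish.} Theorem~\ref{thmH} gives $\int_0^\infty\|x_I-x_E\|^2dt<\infty$. By Eq.~(\ref{xidot}), $x_I-x_E$ has bounded first and second derivatives. The first bound implies $x_I-x_E\to0$, and the second then implies $\dot x_I-\dot x_E\to0$. Since $\tau_E\ne\tau_I$, Eq.~(\ref{difference}) gives $\dot x_k\to0$. Consequently $x_k-\xi\to0$. Also $b\to b_\infty$, by Eq.~(\ref{Hineq}).

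\emph{3. The mean and spread converge.} We have $s_E-s_I\to0$. The limit points of $s_E$ form an interval, and each of them solves Eq.~(\ref{static}) with $m=M(b_\infty,s)$. That equation is analytic for $s>0$ and fails for $s>\sigma$, so its solution set contains no interval of positive length. Hence $s_k\to s_\infty$ and $m_k\to m_\infty=M(b_\infty,s_\infty)>0$. In the untuned model, $s_\infty\ge\sigma\tanh b_\infty>0$.

\emph{4. The neuronal activities converge.} There is nothing to prove if $s_\infty=0$. Otherwise put $q=s_\infty^2$, and for $0\le p\le q$ define
\[
\psi(p)=\sigma^2\,\Ex\big[P\phi(m_\infty+X)\,P\phi(m_\infty+X')\big].
\]
Here $X,X'$ are centered Gaussian variables with variance $q$ and covariance $p$. The Hermite expansion expresses $\psi$ as a power series with non-negative coefficients. Since $\phi$ is not affine, $\psi$ is strictly increasing and strictly convex. Equations~(\ref{static}) and (\ref{price}) give
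\[
\psi(q)=q,\qquad \psi'(q)=\chi(m_\infty,s_\infty).
\]
By strict convexity, $\psi(p)\ne p$ on some interval $(q_1,q)$.

Let $p(t,t')=qD_E(t,t')/[s_E(t)s_E(t')]\in(0,q]$. Steps 2 and 3 and Eq.~(\ref{Ceq}) give $p(t,t')-\psi(p(t,t'))\to0$ as $\min(t,t')\to\infty$. Fix $p_*\in(q_1,q)$. For large $T$, the continuous function $p(t,t')$ omits the value $p_*$ on $[T,\infty)^2$. It equals $q$ on the diagonal, so it exceeds $p_*$ on that whole quadrant. Since $p_*$ can be taken arbitrarily close to $q$, the path $x_E$ is Cauchy. Both $x_k$ therefore converge to a vector that satisfies
\begin{equation}
x_\infty=\sigma_0\sum_\ell S_\ell P\phi(m_\infty+x_\infty). \label{fixed}
\end{equation}

\emph{5. The bound on $\chi$ when $s_\infty>0$.} Let $p_j$ be the squared norm of the projection of $x_\infty$ onto $\Hs_j$. Then $p_j$ increases to $q$, and $p_0=0$ by Eq.~(\ref{fixed}). Projection from $\Gamma(\Hs)$ onto $\Gamma(\Hs_j)$ is conditional expectation given the variables in $\Hs_j$. Its squared norm is the correlation of two conditionally independent copies. Projecting Eq.~(\ref{fixed}) onto $\Hs_{j+1}$ therefore gives
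\[
p_{j+1}=\psi(p_j).
\]
By strict monotonicity, $p_j<q$ for all $j$. If $\chi>1$, then $\psi(p)<p$ just below $q$, which contradicts $p_j\uparrow q$. Hence $\chi\le1$.

In the finely tuned model $\psi(0)=0$, so every $p_j$ vanishes. This contradicts $q>0$, and so $s_\infty=0$ in that model.

\emph{6. The bound on $\chi$ when $s_\infty=0$.} Let $0<\epsilon<1$. Equations~(\ref{price}) and (\ref{positive}) give a time $T$ such that
\[
C\ge\tfrac12(1-\epsilon)\chi\,(D_E+D_I)\qquad\mbox{on }[T,\infty)^2,
\]
where $\chi=\sigma^2\phi'(m_\infty)^2$. For $\nu>0$, put
\[
\Lambda_k=\int_T^\infty\!\!\int_T^\infty e^{-\nu(t+t')}D_k(t,t')\,dt\,dt'\in(0,\infty).
\]
In Eq.~(\ref{Deq}), discard the initial term and the contributions from times before $T$, all of which are non-negative. This gives
\[
\Lambda_k\ge\frac{(1-\epsilon)\chi}{2(1+\nu\tau_k)^2}(\Lambda_E+\Lambda_I).
\]
Summing over $k$ and letting $\nu$ and $\epsilon$ tend to zero yields $\chi\le1$. For $\sigma>1$, this means $m_\infty\ge m_c$.

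It remains to bound $m_\infty$ from below in the untuned model with $\sigma>1$. The pairs $(m,s)$ that satisfy Eq.~(\ref{static}) and $\chi\le1$ form a closed set on which $0\le s\le\sigma$. This set contains no point with $m=0$. Indeed, $\chi(0,0)=\sigma^2>1$. If $m=0$ and $s>0$, the corresponding function $\psi$ fixes both $0$ and $s^2$, so strict convexity gives $\chi>1$. The set is therefore at a positive distance from $m=0$.

\section{Convergence to the edge of chaos}\label{app:edge}

We prove Theorem~\ref{thmEdge}. Let $V(b,s)$ be the variance of $\phi(M(b,s)+sZ)$. It is smooth and even in $s$, so
\[
V(b,s)=\phi'(b)^2s^2\,[1+w(b,s)s^2]
\]
with $w$ continuous. The expansion $\tanh z=z-z^3/3+\cdots$ gives $w(0,0)=-2$. Choose $\delta\in(0,1)$ so that
\begin{equation}
V(b,s)\le\phi'(b)^2s^2(1-s^2)\qquad(0\le b,s\le\delta). \label{Vbound}
\end{equation}

Put $Q=s_E^2+s_I^2$, $U=\tau_Es_E^2+\tau_Is_I^2$, and $\mathcal D=\sum_k\tau_k^2\|\dot x_k\|^2$. Summing the identity $\|\xi\|^2=\|x_k+\tau_k\dot x_k\|^2$ over $k$ gives the energy balance
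\begin{equation}
\dot U+\mathcal D=\sum_k\big[\sigma^2V(b,s_k)-s_k^2\big]. \label{energy}
\end{equation}
We also have $\|x_I-x_E\|^2\le2\mathcal D$, by Eq.~(\ref{difference}), and $\|x_I-x_E\|^2\le2U/\tau_I$.

Fix the constant $L$ of Theorem~\ref{thmH} for $\bar s=2$, and set
\[
\kappa_0=\max\Big(4L,\frac{4L}{\tau_I},\frac1{\tau_I\delta^2}\Big),\qquad \kappa=\kappa_0(\tau_E+\tau_I).
\]
Since $\cosh^2m_c=\sigma$, we can choose $\sigma_*\in(1,2)$ so that $1<\sigma<\sigma_*$ implies
\[
m_c\le\min\big(1/4,\ \delta/2,\ (10\kappa_0\tau_E)^{-1/2}\big).
\]
The hypothesis of the theorem implies $s_0<1$, so $\bar s=2$ is admissible. Consider
\[
y=m_c(1-\kappa_0U)-H .
\]
Since $H(0)\le m_0$, we have $y(0)>0$.

As long as $y>0$, we have $H<m_c$ and $U<1/\kappa_0$, and hence $s_k\le\delta$. Equation~(\ref{Hineq}) then gives $b-H\le b/2$, so
\[
H\le b\le2m_c\le\delta,\qquad \dot H\le\kappa_0m_c\mathcal D .
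\]
Moreover,
\[
1\le\sigma^2\phi'(H)^2=\Big(\frac{\cosh m_c}{\cosh H}\Big)^4\le e^{4m_c(m_c-H)}\le1+5m_c(m_c-H).
\]
We now use Eq.~(\ref{Vbound}), together with $\phi'(b)\le\phi'(H)$ and $m_c-H\le y+\kappa_0m_c\tau_EQ$. This gives
\[
\sum_k\big[\sigma^2V(b,s_k)-s_k^2\big]\le5m_c(m_c-H)Q-\tfrac12Q^2\le5m_cyQ .
\]
By Eq.~(\ref{energy}),
\[
\dot y\ge-\kappa_0m_c(\dot U+\mathcal D)\ge-5\kappa_0m_c^2\,Q\,y .
\]
Thus $y$ never reaches zero, and $H<m_c$ for all time.

Since $s_\infty=0$, we have $m_\infty=\lim H\le m_c$. Theorem~\ref{thmFreeze} gives the reverse inequality, so $m_\infty=m_c$ and $y\to0$. The differential inequality for $y$ then forces $\int_0^\infty Q\,dt=\infty$.

\section{Instability for slow inhibition}\label{app:slow}

We prove Proposition~\ref{propSlow}. We restrict to an event of probability arbitrarily close to one on which $\|W\|$ and $N^{-1/2}|x(0)|$ are bounded by a constant. Put $u^N=K(r_E^N-r_I^N)$ and $a_k^N=N^{-1}\sum_i\phi'(h_i^{(k)})$. Differentiation gives
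\[
\dot u^N=K(\gamma u^N+F_E-F_I),\qquad \gamma=\frac{a_E^N}{\tau_E}-\frac{a_I^N}{\tau_I},\qquad
F_k=\frac1N\sum_i\phi'(h_i^{(k)})\Big(\dot x_i^{(k)}-\frac{m_k^N}{\tau_k}\Big).
\]
At $t=0$, the states are independent of the weights. Hence $\gamma$ converges to $\gamma_0=a(m_0,s_0)(\tau_E^{-1}-\tau_I^{-1})>0$, and $F_E-F_I$ converges to a constant $F_0$. By the central limit theorem, $u^N(0)$ converges in law to a non-degenerate Gaussian variable.

Let $d=t+\sum_k|m_k^N-m_0|$. While $d\le1$, the Cauchy--Schwarz inequality shows that $\gamma$ and $F_k$ differ from their initial values by at most $Ld+o(1)$. For fixed $\theta$, it follows that
\[
u^N(\theta/K)=\big(u^N(0)+F_0/\gamma_0\big)e^{\gamma_0\theta}-F_0/\gamma_0+o(1).
\]
For large $\theta$, its modulus exceeds any given constant with probability close to one. Choose $\delta$ so small that $\gamma\ge\gamma_0/2$ while $d\le\delta$. In that region, $u^N$ then keeps its sign and grows exponentially at rate at least $K\gamma_0/4$. Hence $d$ reaches $\delta$ within time $O(K^{-1}\log K)$.

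For $t\le N^{-1/4}$, and as long as $\max_k|m_k^N|\le\bar m$, we have
\[
\tau_E(m_E^N-m_0)=\tau_I(m_I^N-m_0)+o(1),\qquad
r_E^N-r_I^N=\Phi(m_E^N,s_0)-\Phi(m_I^N,s_0)+o(1).
\]
When $d$ reaches $\delta$, the first relation gives $|m_E^N-m_0|\ge\delta/3$. Since $\tau_E<\tau_I$, whenever this inequality holds the rate difference has the sign of $m_E^N-m_0$ and is bounded away from zero. By Eq.~(\ref{macroN}), $|m_E^N-m_0|$ then grows at a speed of order $K$. The level $\bar m$ is therefore reached after a further time $O(K^{-1})$.

\end{document}
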